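# Training Partition Trees: Quadratic Lower Bounds from Orthogonal Vectors and Hitting Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition Tree estimates a conditional density by greedily splitting the joint covariate–outcome space, and it was introduced with a near-linear bound on its training time. We show that, under the Orthogonal Vectors conjecture, no algorithm computes the greedy tree on $N$ samples in time $N^{2-\eta}$ times a polynomial in the dimension and the depth, for any $\eta>0$. The barrier extends to other tree learners of similar accuracy. We construct distributions with $K$ outcomes and $K^{o(1)}$ binary covariates that the greedy rule learns from $K^{1+\delta}$ samples in time $K^{2+\delta+o(1)}$, for any fixed $\delta\in(0,1]$. Under the same conjecture, finding any tree partition that permits a small constant relative error on every outcome takes time $K^{2-o(1)}$. Under the Hitting Set conjecture, this also holds for $L^1$ error $K^{-\delta}$ and, on a variant of the family, for normalized predictors with arbitrary leaf values. These learning bounds allow forests of up to $2^{\sqrt{\log_2K}}$ trees.

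## 1 Introduction

Decision trees are cheap to train because a split sends each observation to one child. Every level of a CART tree can therefore be built in nearly linear time [1]. Finding an accurate tree is hard in general, with superpolynomial lower bounds under complexity and cryptographic assumptions [2, 3]. Those bounds concern families that defeat every efficient algorithm, so they do not measure the cost of what a greedy rule actually achieves. Conditional quadratic lower bounds are suited to that question and are known for kernel methods [4].

Angelim and Leite [5] recently introduced Partition Tree, which splits on outcomes as well as covariates and has since served as a base learner for boosting [6]. For balanced trees with $d_Z$ coordinates, they report training time $O(d_ZN\log^2N)$, or $O(d_ZN\log N)$ with presorting [5, Sec. 2.3.4]. However, an outcome split passes the whole covariate sample to both children, so the level-by-level accounting used for CART fails. This could be a defect of one implementation, and in fixed dimension it can be repaired (Proposition 3.4).

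In this paper, we show that, under the Orthogonal Vectors conjecture, it cannot be repaired in general. We construct a family on which the unmodified greedy rule produces a small, shallow and accurate tree from a nearly linear sample. We then prove that every tree learner with comparable accuracy on each outcome needs essentially quadratic time on this family. The learner may return a much larger tree or a small forest, and it need not compute any leaf values. Under the Hitting Set conjecture, we extend the bound to $L^1$ error and to normalized predictors.

The reduction represents outcomes by subspaces. If one subspace lies inside another, an accurate tree must test a covariate that distinguishes them. The tree thus supplies a short list containing a new direction of the larger subspace. Retraining on the enlarged subspaces recovers it completely, and low rank keeps the accumulated lists small.

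Several ingredients come from earlier work. We encode orthogonality by guessed inner products, as in [7, 8, 9], and treat Hitting Set by the sampling method of Rohatgi [10]. Reading a solution off a short path of a hypothesis is familiar from [2]. Our analysis of the greedy rule uses a potential argument in the style of Kearns and Mansour [11] and Occam's razor [12].

## 2 Methodology

### 2.1 Setting

Let $\mathcal X=\{-1,1\}^d$, $\mathcal Y=\{0,1\}^h$ and $K=2^h$. Let $\mu_Y$ be counting measure, $\nu=\mathbb P_X\otimes\mu_Y$, and $f(x,y)=\mathbb P(Y=y\mid X=x)$. For $g:\mathcal X\times\mathcal Y\to[0,\infty)$, define
$$
e_y(g)=\mathbb E|g(X,y)-f(X,y)|,\qquad\text{so that}\qquad \|g-f\|_{L^1(\nu)}=\sum_y e_y(g).
$$
Its normalization is $\bar g(x,y)=g(x,y)/\sum_{y'}g(x,y')$, with $0/0=0$. If $g$ takes values in $\{0,1\}$, conditioning on $X$ gives
$$
e_y(g)=\mathbb P\big(g(X,y)\ne\mathbf 1\{Y=y\}\big).\tag{1}
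$$

A *tree* recursively splits $\mathcal X\times\mathcal Y$ on single coordinates into cells $A=A_X\times A_Y$. Given $N$ i.i.d. observations, let $n_{XY}(A)$ count those in $A$, and let $n_X(A)$ count those with covariates in $A_X$. The estimator $\hat f$ of [5] equals $n_{XY}(A)/(n_X(A)\mu_Y(A_Y))$ on each leaf $A$.

A split into $A_l,A_r$ is admissible if both children have positive $n_X$ and positive $\mu_Y$. Its empirical gain $\widehat G$, defined in [5, Sec. 2.3.2], satisfies
$$
N\widehat G=n_{XY}(A)\,\mathrm{kl}(\theta,\psi),\qquad \theta=\frac{n_{XY}(A_l)}{n_{XY}(A)}.\tag{2}
$$
Here $\mathrm{kl}$ is the Bernoulli relative entropy. We have $\psi=n_X(A_l)/n_X(A)$ for a covariate split and $\psi=1/2$ for an outcome split. The *greedy tree* is obtained by performing a split of largest gain, with arbitrary tie-breaking, until no positive gain remains.

### 2.2 Flat Distributions

Throughout, $h$ is sufficiently large. Put $p=2^{-\lceil\sqrt h\rceil}$ and $\gamma=h^{-2}$. Index the covariates by $I=[r]\times\mathbb F_q^m$, where $q$ is prime and
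$$
rm\le h^{1/4},\qquad q>p^{-2},\qquad d=|I|\le2^{h^{0.99}}.\tag{3}
$$

A *flat* is a set $F=\bigcup_{l\le r}\{l\}\times V_l$, where each $V_l$ is a linear subspace, called its $l$th block. Its *rank* is $\sum_l\dim V_l$. Every flat contains the coordinate $o=(1,0)$.

A *line* is a set $\{l\}\times\{tv:t\ne0\}$ with $v\ne0$. A line is either contained in a given flat or disjoint from it. Choosing a basis of each $V_l$ gives at most $h^{1/4}$ *basis lines* of $F$. Another flat contains $F$ exactly when it contains these lines.

Assign a flat $F_y$ and a sign $\sigma_y\in\{-1,1\}$ to each $y\in\mathcal Y$, and generate $(X,Y)$ as follows.

1. Draw the bits of $Y$ independently, each equal to $1$ with probability $\frac12+\frac1{2h}$.
2. Draw $S\in\{-1,1\}$ with conditional mean $\gamma\sigma_Y$.
3. Set $T_u=1$ for $u\in F_Y$. Independently for every other $u$, set $T_u=1$ with probability $p$ and $T_u=-1$ otherwise.
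4. Set $X_u=ST_u$.

This is a *flat distribution* if two conditions hold:

- **(F1)** The flats are distinct, and each is contained in at most $h^{1/4}$ others.
- **(F2)** $|\mathbb EX_u|\le K^{-1/3}$ for every $u$.

The sign $S$ hides the covariates until the greedy rule has resolved the outcome. Note that
$$
\frac1{4K}\le\mathbb P(Y=y)\le\frac3K.\tag{4}
$$
By Hoeffding's inequality, independent uniform signs $\sigma_y$ violate (F2) with probability at most $2d\exp(-K^{1/3}/18)$.

A *pooled* flat distribution is obtained by choosing $\mathcal W\subseteq\mathcal Y$ with $\mathbf 0\in\mathcal W$ and reporting every outcome in $\mathcal W$ as $\mathbf 0$. We write $Y'$ for the reported outcome and $f'$ for its conditional density.

### 2.3 Learners and Complexity Assumptions

A *learner* is a randomized algorithm that receives $h,r,m,q$, draws samples, and writes out a *forest* of at most $1/p$ trees. Only its running time limits the size of the trees.

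The forest *carries* $g$ if $g(x,y)$ depends only on $y$ and on the leaves containing $(x,y)$. This allows arbitrary leaf models and arbitrary rules for combining the trees. The learner is not asked to find $g$.

Let $\mathcal A,\mathcal B\subseteq\{0,1\}^D$ have at most $n$ elements each, with $D=\lceil(\log_2n)^{1.05}\rceil$. Call $a\in\mathcal A$ and $b\in\mathcal B$ *partners* if $a\cdot b=0$. Orthogonal Vectors (OV) asks whether some $a$ has a partner. Hitting Set (HS) asks whether some $a$ has none. The OV and HS conjectures exclude randomized time $n^{2-\Omega(1)}$ for the respective problem in every dimension $\omega(\log n)$ [10, 13]. We use only the dimension $D$.

## 3 Training Complexity

We first show that the greedy rule learns every flat distribution. All asymptotic terms are uniform over the family.

**Theorem 3.1 (The greedy rule succeeds).** *Fix $\delta\in(0,1]$, and draw $N$ observations from a flat distribution, where $K^{1+\delta}\le N\le K^2$. With probability $1-o(1)$:*

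1. *The first $K-1$ greedy splits form a complete binary tree on the outcome coordinates.*
2. *The greedy tree has $K^{1+o(1)}$ leaves and depth at most $h^3$, and it is computed in time $NK^{1+o(1)}$.*
3. *$\max_ye_y(\hat f)\le K^{o(1)}/N$, and hence $\|\hat f-f\|_{L^1(\nu)}\le K^{1+o(1)}/N$.*

*On a pooled flat distribution, a variant of the rule runs within the same time and, with probability $1-o(1)$, returns a tree function $g$ with $\|\bar g-f'\|_{L^1(\nu)}\le K^{1+o(1)}/N$.*

*Proof.* See Appendix A. ∎

Part 1 already shows that the leafwise scan of [5] can cost $\Omega(NK)$ on a perfectly balanced tree, since each of these $K-1$ nodes has $n_X=N$. The main theorem applies to all learners.

**Theorem 3.2 (Quadratic lower bounds).** *Fix $\eta,\delta\in(0,1]$. Suppose that a learner runs in time $O(K^{2-\eta})$ and satisfies one of the following guarantees, with probability at least $2/3$ on each distribution concerned.*

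- **(a)** *On every flat distribution, its forest carries some $g$ with $\max_ye_y(g)\le1/(50K)$.*
- **(b)** *On every flat distribution, its forest carries some $g$ with $\|g-f\|_{L^1(\nu)}\le K^{-\delta}$.*
- **(c)** *On every pooled flat distribution, its forest carries some $g$ with $\|\bar g-f'\|_{L^1(\nu)}\le K^{-\delta}$.*

*Let $\xi=\min(\eta,\delta)/10$. In case (a), OV can be solved in randomized time $n^{2-\xi+o(1)}$. In cases (b) and (c), HS can be solved in that time.*

*Proof.* See Appendix B. ∎

By (4), guarantee (a) follows from the constant relative error $e_y(g)\le\mathbb P(Y=y)/150$. The greedy rule achieves this in time $K^{2+\delta+o(1)}$ for arbitrarily small $\delta$, so the exponent $2$ is optimal.

The theorem also covers log-loss, by Pinsker's inequality. Part (b) applies to trees whose population surrogate loss, as defined in [5], is within $K^{-2\delta}/2$ of the Bayes log-loss. Part (c) applies to normalized predictors with that excess log-loss.

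**Corollary 3.3 (No subquadratic implementation).** *Under the OV conjecture, there are no constants $\eta,C>0$ for which a randomized algorithm computes a greedy tree in time $O(N^{2-\eta}(d_ZH)^C)$, where $H$ is its depth. This holds even if all coordinates are binary, $d_Z=N^{o(1)}$, $H\le(\log_2N)^3$, and no leaf values are requested.*

*Proof.* We may assume $\eta\le1$. Run the algorithm on $N=\lceil K^{1+\eta/4}\rceil$ observations and stop it after $K^{2-\eta/2}$ steps. Since $(1+\eta/4)(2-\eta)<2-\eta/2$, Theorem 3.1 shows that it finishes and satisfies (a) with probability $1-o(1)$. Apply Theorem 3.2. ∎

The dimension must grow for such a result to hold.

**Proposition 3.4 (Fixed dimension).** *Fix the number of coordinates, each continuous or with a fixed finite alphabet. A greedy tree can then be computed in time $O(N(H+1)\log^{O(1)}N)$, where $H$ is its depth.*

*Proof.* See Appendix C. ∎

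## 4 Conclusion

On flat distributions, the greedy Partition Tree needs nearly linearly many samples and leaves. Under the OV conjecture, its quadratic running time is nevertheless essentially optimal among tree learners that are accurate on every outcome. The time is needed to discover which outcomes must be distinguished from one another.

### Limitations and further work

The results are asymptotic. They use more than polylogarithmically many covariates, and nearly as many leaves as observations. We prove polylogarithmic depth for the greedy tree, although an accurate tree of depth $(1+o(1))\log_2K$ exists (Lemma A.1). The lower bounds do not cover large forests or predictors other than trees. Whether they extend to constant $L^1$ error remains open.

# Appendix

## A Analysis of the Greedy Rule

### A.1 Auxiliary Results

**Lemma A.1 (Shallow representation).** *Every flat distribution admits a $\{0,1\}$-valued tree $g_0$ of depth $h+O(h^{3/4})$ with $e_y(g_0)\le K^{-9}$ for all $y$. Consequently,*
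$$
\mathbb E\big|f(X,y)-\mathbf 1\{Y=y\}\big|\le2K^{-9}.\tag{5}
$$

*Proof.* Read $y$ and $X_o$. Since $T_u=X_oX_u$, each further test reveals a value $T_u$. Take the basis lines of $F_y$, together with one line in $F_{y'}\setminus F_y$ for each $F_{y'}\supsetneq F_y$. Read $10\lceil\sqrt h\rceil$ coordinates on each of these at most $2h^{1/4}$ lines. A line *passes* if $T_u=1$ at all the coordinates read. Output $1$ if exactly the basis lines pass.

A line contained in $F_Y$ always passes. Any other line passes with probability at most $K^{-10}$. The conditional error probability is thus at most $h^{1/4}K^{-10}$ if $Y=y$, zero if $F_Y\supsetneq F_y$, and at most $K^{-10}$ otherwise. The claims follow from (1) and the triangle inequality. ∎

For $U\subseteq\mathcal X$, write $n(U,y)=n_{XY}(U\times\{y\})$, and let $\bar n(U,y)=N\,\mathbb P(X\in U,Y=y)$. Put $\tau=K^{-\delta/3}$.

**Lemma A.2 (Concentration).** *In the setting of Theorem 3.1, the following hold with probability $1-o(1)$.*

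- **(E1)** *For every $y$, the count $n(\mathcal X,y)$ is within a factor $1\pm\tau$ of its mean. The empirical mean of every $X_u$ among observations with outcome $y$ is within $\tau$ of $\mathbb E[X_u\mid Y=y]$.*
- **(E2)** *For every observation and every line disjoint from its flat, $T_u=1$ on at most a fraction $2p$ of the line.*
- **(E3)** *For every $y$ and every subcube $U$ fixing at most $h^3$ covariates,*
$$
\tfrac12\bar n(U,y)-h^5\le n(U,y)\le2\bar n(U,y)+h^5.
$$

*Proof.* Each outcome has expected count at least $K^\delta/4$. By the Chernoff and Hoeffding bounds, (E1) fails with probability $O(Kd)\exp(-\Omega(K^{\delta/3}))$. By (3), (E2) fails with probability at most $Nd\,e^{-p(q-1)/3}\le Nd\,e^{-1/(3p)}$. For (E3), Markov's inequality applied to $2^{\pm n(U,y)}$ bounds each tail by $2^{-h^5}$, and there are at most $K(2d+1)^{h^3}\le2^{2h^4}$ pairs $(U,y)$. ∎

### A.2 Proof of Theorem 3.1

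Assume (E1)–(E3). By (E1) and (F2), every covariate has empirical mean $O(\tau)$ over the whole sample.

**Step 1: The outcome is resolved first.** Consider a cell $\mathcal X\times A_Y$. A split on a free outcome coordinate has $|\theta-\frac12|=\frac1{2h}+O(\tau)$, so $\mathrm{kl}(\theta,\psi)\ge1/(3h^2)$. A covariate split has $\theta=\frac12+O(\gamma)$ and $\psi=\frac12+O(\tau)$, so $\mathrm{kl}(\theta,\psi)=O(h^{-4})$.

The best split of such a cell is therefore an outcome split whenever one is available, and it has $N\widehat G=\Omega(N/(Kh^2))$. Every split of a cell $\mathcal X\times\{y\}$ has $N\widehat G=O(N/(Kh^4))$. This proves part 1.

**Step 2: The next split reveals the sign.** The function $\chi(t)=\mathrm{kl}(\frac{1+t}2,\frac12)$ is even, and $\chi'(t)\ge t$ on $[0,1)$. At the cell $\mathcal X\times\{y\}$, a split on $u$ has
$$
\mathrm{kl}(\theta,\psi)=
\begin{cases}
\chi(\gamma)+O(\tau),&u\in F_y,\\
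\chi((1-2p)\gamma)+O(\tau),&u\notin F_y.
\end{cases}
$$
The main terms differ by at least $p\gamma^2$, and $\tau=o(p\gamma^2)$. Hence the selected coordinate belongs to $F_y$. In either child, all observations with outcome $y$ have the same sign $S$.

**Step 3: Every impure descendant has a good split.** Let $A=U\times\{y\}$ lie below the split of Step 2, with $U$ fixing at most $h^3$ covariates. Among the observations with $X\in U$, call the $n_+$ with outcome $y$ *positive* and the other $n_-$ *negative*. Suppose that $n_+,n_-\ge1$. Let $s$ be the common sign of the positives, and put
$$
\rho=\frac{n_-}{n_++n_-},\qquad\kappa=3h^{1/4}.
$$

By (F1), the negatives are covered by at most $\kappa$ groups of the three types below. Take a group of size at least $n_-/\kappa$, and choose a child $A_l$ according to its type.

1. *Negatives with $S=-s$.* The child $\{x_o=-s\}$ contains the group and no positive.
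2. *Negatives with $S=s$ whose flat misses a given basis line of $F_y$.* Averaging (E2) over the group gives a coordinate $u$ on that line such that $\{x_u=-s\}$ contains at least half of the group. This child contains no positive.
3. *Negatives with $S=s$ and a given outcome $y'$, where $F_{y'}\supsetneq F_y$.* Take a line in $F_{y'}\setminus F_y$. Averaging (E2) over the positives gives a coordinate $u$ on it such that $\{x_u=s\}$ contains at most $2pn_+$ positives. This child contains the group.

In every case, $\psi\ge\rho/(2\kappa)$ and $\theta\le2p$, so the split is admissible. We claim that $\theta\le\psi/2$. Since $\theta=0$ otherwise, it suffices to consider the third case with $n_+\ge1/(2p)$.

The subcube $U$ fixes a coordinate of $F_y$ to $s$, which forces $S=s$ for both outcomes $y$ and $y'$. It also contains an observation with outcome $y'$, so any coordinate of $F_{y'}$ that it fixes is fixed to $s$. Coordinates outside $F_{y'}$ have the same law under both outcomes, given $S=s$. Therefore
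$$
\mathbb P(X\in U\mid Y=y',S=s)\ge\mathbb P(X\in U\mid Y=y,S=s).
$$
With (4), this gives $\bar n(U,y')\ge\bar n(U,y)/13$. By (E3) and $h^5=o(1/p)$,
$$
n_-\ge\frac{n_+-h^5}{52}-h^5\ge\frac{n_+}{60}.
$$
Thus $\psi\ge1/(122\kappa)\ge4p$, which proves the claim.

For $\theta\le\psi$ we have $\mathrm{kl}(\theta,\psi)\ge(\psi-\theta)^2/(2\psi)$. By (2), the best split of $A$ therefore satisfies
$$
N\widehat G\ge\frac{n_+\psi}8\ge\frac{n_+\rho}{16\kappa}.\tag{6}
$$

**Step 4: Depth.** Let $\Phi(A)=n_+\log(1+n_-/n_+)$, with $\Phi=0$ if $n_+=0$. Then $N\widehat G=\Phi(A)-\Phi(A_l)-\Phi(A_r)$. The inequality $\log(1+t)\le t$ is equivalent to
$$
\log(1+t)\le\frac t{1+t}\big(1+\log(1+t)\big).
$$
Hence $\Phi(A)\le n_+\rho(1+\log N)\le2hn_+\rho$. By (6), each greedy child has potential at most $(1-\frac1{32\kappa h})\Phi(A)$.

Impure cells satisfy $\log2\le\Phi\le N$. Every path therefore reaches a cell with $n_+=0$ or $n_-=0$ within $O(\kappa h^2)=o(h^3)$ steps. In particular, the restriction on $U$ in Step 3 holds throughout. Such cells have no positive gain and are leaves. So the depth is at most $h^3$, the estimator is $\{0,1\}$-valued, and
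$$
\hat f(X_i,y)=\mathbf 1\{Y_i=y\}\quad\text{for all observations }i\text{ and all }y.\tag{7}
$$

**Step 5: Size and running time.** Fix $y$ and a child from Step 2, with sign $s$. Every internal node below it contains a positive, so we count the nodes that contain positives. Call a step *rare* if it imposes $x_u=s$ for some $u\notin F_y$. A node containing a positive is determined by its depth and the positions of the rare steps on its path.

Let $j=2\lceil\sqrt h\rceil$. At most $(h^3+1)^{j+1}$ such nodes have $j$ or fewer rare steps. A node with $j$ rare steps has $\bar n(U,y)\le Np^j\le1$. By (E3), it contains at most $h^5+2$ positives, so at most $h^3(h^5+2)$ of its descendants contain positives. The subtree for $y$ thus has at most $M=2^{O(\sqrt h\log h)}=K^{o(1)}$ nodes.

Scanning one node takes time $NK^{o(1)}$. This proves part 2.

**Step 6: Accuracy.** There are at most $(d+3)^M$ trees on $\mathcal X$ with at most $M$ nodes and leaf values in $\{0,1\}$. Put $\varepsilon=(M\log(d+3)+2\log K)/N$. A fixed tree that differs from $\mathbf 1\{Y=y\}$ with probability above $\varepsilon$ agrees with it on the whole sample with probability at most $e^{-\varepsilon N}$. A union bound over trees and outcomes shows that no such agreement occurs, except with probability $1/K$. Part 3 follows from (1) and (7).

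**Step 7: Pooled outcomes.** Split all outcome coordinates, and grow the greedy subtree for every observed outcome $y\ne\mathbf 0$. By (E1), these are exactly the outcomes outside $\mathcal W$. Each subtree depends only on the $X_i$ and on $\mathbf 1\{Y_i=y\}$, so Steps 2–6 apply to it. Set $g(\cdot,\mathbf 0)=1/N$, and set $g=0$ on unobserved outcomes.

At a fresh observation, all these subtrees are correct except with probability $K^{1+o(1)}/N$. When they are correct, $\bar g(X,Y')\ge1-1/N$. By Jensen's inequality,
$$
\|\bar g-f'\|_{L^1(\nu)}\le\mathbb E\sum_y\big|\bar g(X,y)-\mathbf 1\{Y'=y\}\big|\le K^{1+o(1)}/N.\qquad∎
$$

## B Lower Bound Proofs

### B.1 Extracting a Coordinate from a Forest

Throughout, $Y$ denotes the outcome before pooling. A forest *separates* $(y,y')$ if some event, determined by the leaves containing $(X,y)$ and $(X,\mathbf 0)$, has probability at least $0.8$ given $Y=y$ and at most $0.2$ given $Y=y'$.

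**Lemma B.1 (Accuracy implies separation).** *Suppose that a forest carries a function $g$ as in (a), (b) or (c). There is a set of at most $60K^{1-\delta}$ bad outcomes, empty in case (a), such that the forest separates every pair $y\ne y'$ of outcomes outside this set. In case (c), the pairs are restricted to $y\notin\mathcal W$ and $y'\in\mathcal W$.*

*Proof.* In cases (a) and (b), call $y$ bad if $e_y(g)>1/(50K)$. There are no bad outcomes in (a), and at most $50K^{1-\delta}$ in (b). For any other $y$, (5) gives
$$
\mathbb E\big|g(X,y)-\mathbf 1\{Y=y\}\big|\le\frac1{40K}.
$$
By (4), this expectation is at most $0.1$ conditionally on any value of $Y$. Markov's inequality shows that $\{g(X,y)>1/2\}$ is a separating event.

In case (c), summing (5) gives $\sum_y\mathbb E|f'(X,y)-\mathbf 1\{Y'=y\}|\le2K^{-8}$. Hence
$$
\mathbb P\big(\bar g(X,Y')\le1/2\big)\le2(K^{-\delta}+2K^{-8})\le3K^{-\delta}.
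$$
Call $y$ bad if this event has probability above $0.2$ given $Y=y$. By (4), at most $60K^{1-\delta}$ outcomes are bad. A normalized value above $1/2$ exceeds all the others, so $\{g(X,y)>g(X,\mathbf 0)\}$ is a separating event. ∎

**Lemma B.2 (Short lists).** *Suppose that we are given a flat distribution and a forest whose trees have at most $K^2$ leaves each. After preprocessing in time $K^{o(1)}$ per node, we can compute for each $y$, in time $K^{o(1)}$, a random list of at most $2h^4p^{-2}$ coordinates outside $F_y$. If $F_y\subsetneq F_{y'}$ and the forest separates $(y,y')$, the list meets $F_{y'}$ with probability at least $1-2^{-h^2}$.*

*Proof.* Remove repeated tests, so that all paths have length at most $d+h=K^{o(1)}$. Draw $X$ given $Y=y$, and follow $(X,y)$ and $(X,\mathbf 0)$ down every tree. Let $J$ be the set of tested covariates outside $F_y$.

Given $S$, these covariates are independent, and each takes either value with probability at most $1-p$. A leaf whose path tests more than $h^2/p$ of them is therefore reached with probability at most $e^{-h^2}$. It follows that
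$$
\mathbb P\big(|J|>2h^2p^{-2}\big)\le2p^{-1}K^2e^{-h^2}=o(1).
$$

Form $X'$ from $X$ by setting every coordinate in $F_{y'}\setminus F_y$ to $S$. The law of $X'$ is within total variation distance $\gamma$ of the covariate law given $Y=y'$, because only the law of $S$ can differ. If $J$ misses $F_{y'}$, then $X$ and $X'$ reach the same leaves. Separation therefore gives
$$
\mathbb P(J\cap F_{y'}\ne\emptyset)\ge0.6-\gamma.
$$
With probability at least $1/2$, the set $J$ has size at most $2h^2p^{-2}$ and meets $F_{y'}$. Repeat $h^2$ times, and return the union of the sets that obey this size bound. The procedure does not use $y'$. ∎

### B.2 Encoding Orthogonality by Flats

Given an input $(\mathcal A,\mathcal B)$, set
$$
\lambda=\log_2n,\qquad \ell=\lceil\lambda^{0.1}\rceil,\qquad w=\lceil D/\ell^2\rceil,\qquad z=\ell w+1.
$$
Choose a prime $q$ with $z^{2w}<q<2z^{2w}$, and set
$$
r=2\ell,\qquad m=\ell+2,\qquad h=\lceil\lambda+\lambda^{0.99}\rceil.
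$$
Then $rm=O(\lambda^{0.2})$, $\log q=\Theta(\lambda^{0.85}\log\lambda)$ and $\log d=O(\lambda^{0.95}\log\lambda)$. Thus (3) holds for large $n$, and $K=n^{1+o(1)}$. The prime can be found in time $n^{o(1)}$.

**Lemma B.3 (Encoding).** *In time $n^{1+o(1)}$, we can construct at most $q^\ell$ flats $V_{a,c}$ of rank $\ell$ for each $a\in\mathcal A$, and distinct flats $W_b$ of rank $\ell(m-1)$ for $b\in\mathcal B$, such that*
$$
a\cdot b=0\iff V_{a,c}\subseteq W_b\text{ for some }c.
$$
*The last $\ell$ blocks of all these flats are zero.*

*Proof.* Pad the vectors with zeros, and index their entries by $(l,i,t)$, where $l,i\in[\ell]$ and $0\le t<w$. Define $\alpha_l,\beta_l\in\mathbb Z^\ell$ by
$$
\alpha_{l,i}=\sum_ta_{l,i,t}z^t,\qquad\beta_{l,i}=\sum_tb_{l,i,t}z^{w-1-t}.
$$
Expanding $\langle\alpha_l,\beta_l\rangle$ in powers of $z$ gives coefficients at most $\ell w<z$, so no carries occur. This integer is less than $q$, and its digit at $z^{w-1}$ is $\sum_{i,t}a_{l,i,t}b_{l,i,t}$.

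Let $c$ range over the $\ell$-tuples of integers in $[0,q)$ whose digits at $z^{w-1}$ are zero. For $l\le\ell$, let block $l$ of $V_{a,c}$ be the span of $(\alpha_l,c_l,1)$. Let block $l$ of $W_b$ be the hyperplane orthogonal to $(\beta_l,-1,0)$.

Containment holds exactly when $c_l=\langle\alpha_l,\beta_l\rangle$ for all $l$, which proves the equivalence. The hyperplanes determine the vectors $\beta_l$, and hence $b$. ∎

### B.3 Proof of Theorem 3.2

The algorithm *marks* an element of $\mathcal A$ when it finds a partner for it. Put $\Delta=\lceil n^\xi\rceil$.

**Step 1: Reducing degrees.** Sample $\lceil n\lambda^2/\Delta\rceil$ elements of $\mathcal B$, compare them with all of $\mathcal A$, and mark the elements for which a partner is found. An element with more than $\Delta$ partners is missed with probability at most $e^{-\lambda^2}$.

Next, sample $\lceil n\lambda^2/\Delta^2\rceil$ unmarked elements, and list all their partners by exhaustive search. Compare these $O(n\lambda^2/\Delta)$ partners with all of $\mathcal A$, and mark again. An element of $\mathcal B$ with more than $\Delta^2$ unmarked partners is left off the list with probability at most $e^{-\lambda^2}$.

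With probability $1-o(1)$, every unmarked $a$ now has at most $\Delta$ partners, and every $b$ has at most $\Delta^2$ unmarked partners.

Assign the elements of $\mathcal B$ independently and uniformly to $\Delta^2$ groups. A given unmarked $a$ has at least $t$ partners in a given group with probability at most $\binom\Delta t\Delta^{-2t}\le\Delta^{-t}$. Take $t=\lceil h^{1/4}\rceil$. With probability $1-o(1)$, no unmarked $a$ has more than $h^{1/4}$ partners in any group.

**Step 2: Growing flats.** Process each nonempty group separately. Maintain a set of *candidates* $(a,V)$, consisting initially of all $(a,V_{a,c})$ with $a$ unmarked after Step 1. All candidate flats have the same rank. While this rank is less than $\ell(m-1)$, perform the following round.

1. Call $V$ *frequent* if it occurs in at least $\Delta$ candidates. Compare each frequent $V$ with every $W_b$ of the group. If some $W_b$ contains it, mark every $a$ for which $(a,V)$ is a candidate.
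2. Assign one outcome to each distinct candidate flat and one to each $W_b$ of the group. Let $\mathcal W$ be the set of outcomes of the $W_b$, chosen to include $\mathbf 0$. Give the remaining outcomes distinct *padding* flats, whose first $\ell$ blocks are zero and whose last $\ell$ blocks have dimension one. Draw the signs $\sigma_y$ uniformly.
3. Run the learner $h^2$ times on this distribution, pooling $\mathcal W$ in case (c). Apply Lemma B.2 to each forest and merge the lists. Each candidate flat $V$ receives a list of at most $2h^6p^{-2}\le p^{-3}$ coordinates.
4. Replace each candidate $(a,V)$ by all $(a,\langle V,u\rangle)$, where $u$ ranges over the listed coordinates in the first $\ell$ blocks. Here $\langle V,u\rangle$ is the smallest flat containing $V$ and $u$.

Each round raises the rank by one, so there are at most $h^{1/4}$ rounds. At the end, use sorting to find the candidates $(a,V)$ whose flat equals some $W_b$, and mark those $a$.

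Every candidate $(a,V)$ satisfies $V\supseteq V_{a,c}$ for some $c$. By Lemma B.3, $V\subseteq W_b$ then implies that $b$ is a partner of $a$. All marks are therefore correct.

**Step 3: The learner receives valid inputs.** The number of candidates never exceeds
$$
nq^\ell p^{-3h^{1/4}}=n\,2^{O(\lambda^{0.95}\log\lambda)}\le K/2.
$$
There are at most $n\le K/2$ flats $W_b$, and at least $q^{\ell(m-1)}\ge K$ padding flats are available. Hence the assignment of outcomes is possible.

Distinct flats of equal rank are incomparable, and padding flats are incomparable with all the others. The only containments thus have the form $V\subsetneq W_b$. For a candidate $(a,V)$, each such $b$ is a partner of $a$ in the group. Step 1 now gives (F1). By the bound following (4), (F2) holds in all rounds with probability $1-o(1)$.

**Step 4: Few partners are lost.** In each round, some run of the learner meets its guarantee, except with probability $3^{-h^2}$. Define the bad outcomes of the round by applying Lemma B.1 to the first such run. There are only polynomially many groups, rounds and pairs of outcomes. With probability $1-o(1)$, every round therefore has such a run, and its lists succeed for all the nested pairs that it separates.

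Consider an element $a$ that is unmarked after Step 1 and has a partner $b$. When the group of $b$ is processed, some initial candidate $(a,V)$ satisfies $V\subseteq W_b$. If this property survives all rounds, equality of ranks gives $V=W_b$, and $a$ is marked.

Suppose that the property is lost in some round and that $a$ is never marked. Take a candidate $(a,V)$ with $V\subseteq W_b$ at the start of that round. Then $V$ is not frequent. Moreover, the outcome of $V$ or of $W_b$ is bad, since otherwise the list of $V$ would contain an element of $W_b\setminus V$. Such an element lies in the first $\ell$ blocks and would preserve the property.

A bad outcome of an infrequent flat accounts for fewer than $\Delta$ elements $a$. By Step 1, a bad outcome of a flat $W_b$ accounts for at most $\Delta^2$. Summing over groups and rounds, the number of unmarked elements that have a partner is at most
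$$
\Delta^2\cdot h^{1/4}\cdot60K^{1-\delta}\cdot\Delta^2=n^{1-\delta+4\xi+o(1)}\le n/\Delta.
$$
In case (a), this number is zero.

**Step 5: Deciding the instance.** In case (a), an orthogonal pair exists exactly when some element is marked. In cases (b) and (c), if more than $n/\Delta$ elements remain unmarked, one of them has no partner. Otherwise, compare all unmarked elements with $\mathcal B$. This decides HS.

**Step 6: Running time.** Steps 1 and 5 take time $n^{2+o(1)}/\Delta$. Each round has at most $K/\Delta$ frequent flats, and the group sizes sum to at most $n$. The comparisons of frequent flats therefore also take total time $n^{2+o(1)}/\Delta$.

An observation can be generated in expected time $K^{o(1)}$. The learner runs, list extraction and candidate updates thus take total expected time
$$
\Delta^2K^{2-\eta+o(1)}=n^{2-\eta+2\xi+o(1)}.
$$
Stopping the algorithm if it exceeds $\lambda$ times these bounds adds $o(1)$ to its error probability. Since $\eta\ge10\xi$, the total time is $n^{2-\xi+o(1)}$. ∎

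## C Split Search in Fixed Dimension

*Proof of Proposition 3.4.* In fixed dimension, a range tree counts the sample points in any box in time $\log^{O(1)}N$, after preprocessing in time $N\log^{O(1)}N$ [14]. Build one for the covariates.

Consider a cell containing $n_+\ge1$ observations; other cells have no positive gain. Outcome splits are scored from these observations and the outcome volumes, because $n_X$ cancels. A categorical covariate has a constant number of possible splits, and their denominators require a constant number of range counts.

For a continuous covariate, the values of the $n_+$ observations divide the candidate thresholds into at most $n_++1$ runs on which $\theta$ is constant. The gain (2) is convex in $\psi$, and $\psi$ is monotone in the threshold. The maximum over a run is therefore attained at its first or last threshold. Both are found by binary search with range counts.

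The cell is thus processed in time $n_+\log^{O(1)}N$. Cells of equal depth are disjoint in the joint space, so their values of $n_+$ sum to at most $N$. Summing over depths completes the proof. ∎
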